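# How many trees per block? Decomposition at articulation vertices for arbitrary degree-dependent spanning tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding a spanning tree that minimizes the sum of a fixed real function $f$ of the vertex degrees. A method that splits the graph at its articulation vertices must retain some trees of each piece before it has seen the rest of the graph. We determine, for every $f$, how many trees are needed in the worst case. The answer is a version of the tropical rank of the matrix $(f(d+e))_{d,e\ge1}$ in which the coefficients are restricted to the additive group generated by the second differences of $f$. In particular, one tree suffices exactly when the marginal costs from degree two onwards are constant, or when that group is cyclic and, in units of its generator, they form a balanced word on two consecutive values. In these cases one subproblem per block yields an optimal tree. The lower bound holds on simple graphs without weights.

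**Keywords** Spanning tree · Articulation vertex · Block-cutpoint graph · Balanced word · Tropical rank

## 1 Introduction

In many spanning tree (ST) problems the cost of a tree is paid at its vertices and depends only on their degrees. The Minimum Leaves problem (ML) counts the vertices of degree one. The Minimum Branch Vertices problem (MBV) counts those of degree at least three, called *branches*. The Minimum Degree Sum problem (MDS) adds up the degrees of the branches. Gargano et al. [8] introduced the MBV for the design of optical networks, Cerulli et al. [5] introduced the MDS, and Cerrone et al. [4] compared the three problems. Dong et al. [7] studied the complexity of more general objectives of this form.

Melo et al. [14] decomposed the MBV at vertices whose removal leaves at least three components. Landete, Marín and Sainz-Pardo [12] treated all articulation vertices and all three problems, and they needed three different methods. For the ML, the blocks are solved independently. For the MBV, they are solved in order, once each, with a rule for breaking ties. For the MDS, some blocks are solved twice, and the choice between the two trees is postponed.

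The last difference is curious, because the MDS objective is the number of leaves plus twice the number of branches, minus two. Is the second tree really necessary, and which property of an objective determines the number of trees? To our knowledge this question has not been considered.

Related questions have been studied for other decompositions. Bodlaender et al. [1] used matrix rank to bound the size of representative families of partial solutions to connectivity problems. Labai and Makowsky [11] studied graph parameters whose connection matrices have finite row rank over a tropical semiring. Kluk and Nederlof [10] proved lower bounds for pure dynamic programming on connectivity problems. Bojikian et al. [2, 3] analyzed degree-constrained STs under structural graph parameters. These results do not give the number of trees required by a given degree cost.

We determine this number for every real cost function (Theorem 1). It is a discrete variant of the tropical rank studied by Develin et al. [6]. The upper bound is short. The main work is the lower bound, where a graph must be made to imitate prescribed costs although all its vertices pay the same function and its edges have no weights. We deduce that the objectives needing only one tree are described by the balanced words of Morse and Hedlund [15] (Theorem 2). This extends the MBV method of [12] to an uncountable family of objectives and shows that it extends no further. For example, $A$ times the number of branches plus $B$ times the number of leaves needs one tree if $A=0$ or $B/A$ is an integer, and two trees otherwise.

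Section 2 gives the definitions and the main theorem. Section 3 contains the upper bound, the classification and the algorithms. Section 4 proves the lower bound, and Sect. 5 treats particular objectives.

## 2 Basic concepts

Graphs are finite, simple and connected, and have at least two vertices. Bridges count as blocks. As in [12], $\delta(v,G)$ is the degree of $v$ in $G$, and $\mathrm{BC}(G)$ is the block-cutpoint graph, the tree that joins each block to its articulation vertices.

Given $f:\{1,2,\dots\}\to\mathbb R$, the cost of an ST $T$ is $\sum_v f(\delta(v,T))$. Adding an affine function to $f$ changes the costs of all STs of a graph by the same amount. We therefore normalize $f$ so that $f(1)=f(2)=0$. The *marginal costs* are
$$g(i)=f(i+1)-f(i).$$
Let $\Gamma$ be the additive group generated by the values of $f$. It is also generated by the values of $g$, and by their differences.

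A *piece* $(H,c)$ is a graph $H$ with a distinguished vertex $c$. A *completion* of it is a graph $H\cup R$, where $R$ is a graph with $V(H)\cap V(R)=\{c\}$. A family of STs of $H$ is *sufficient* if every completion has an optimal ST whose restriction to $H$ belongs to the family. Our object of study is
$$\kappa(f)=\sup_{(H,c)}\ \min\{|\mathcal F|:\mathcal F\text{ is sufficient for }(H,c)\}.$$

For an ST $T$ of $H$ and an integer $e\ge1$, put
$$p(T)=\sum_{v\ne c}f(\delta(v,T)),\qquad F_e(T)=p(T)+f(\delta(c,T)+e).$$
We call $T$ *$e$-optimal* if it minimizes $F_e$.

**Remark 1** A family is sufficient if and only if it contains an $e$-optimal tree for every $e\ge1$. Indeed, the STs of $H\cup R$ are the unions of an ST $T$ of $H$ and an ST $S$ of $R$. For fixed $S$, the cost is $F_{\delta(c,S)}(T)$ plus a constant. Every value of $e$ is forced by taking for $R$ a tree with $\delta(c,R)=e$.

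A *certificate of size $k$* consists of positive integers $d_j,e_j$ and real numbers $\pi_j$, for $1\le j\le k$, such that
$$\pi_i+f(d_i+e_i)<\pi_j+f(d_j+e_i)\qquad\text{for all } i\ne j. \tag{1}$$
Let $r(f)$ be the supremum of the sizes of certificates. Let $\rho(f)$ be the same supremum restricted to certificates with all $\pi_j\in\Gamma$.

With real coefficients, (1) is a certificate of tropical independence in the terminology of Jensen and Payne [9]. The number $r(f)$ is the tropical rank of $(f(d+e))_{d,e\ge1}$, that is, the supremum of the orders of square submatrices whose assignment problem has a unique optimum; see [6, proof of Theorem 4.2]. Clearly $\rho(f)\le r(f)$. Equality holds when $\Gamma$ is dense in $\mathbb R$, since the inequalities in (1) are strict.

**Theorem 1** *For every $f$, we have $\kappa(f)=\rho(f)$. The value of $\kappa(f)$ is unchanged if only pieces with $H-c$ connected are allowed.*

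The upper bound is Proposition 1. The lower bound is proved in Sect. 4, independently of Sect. 3.

## 3 Assembling a tree from its blocks

Every indispensable tree is the best one for some completion, and this gives a certificate.

**Proposition 1** *Let $E$ be a nonempty set of positive integers. An inclusion-minimal family containing an $e$-optimal tree for every $e\in E$ has at most $\rho(f)$ members. Hence $\kappa(f)\le\rho(f)$.*

*Proof* By minimality, each member $T_i$ is the only $e_i$-optimal member for some $e_i\in E$. Then (1) holds with $d_i=\delta(c,T_i)$ and $\pi_i=p(T_i)\in\Gamma$. □

We now consider the three kinds of method in turn.

### 3.1 Independent blocks

The method used in [12] for the ML applies essentially to that objective alone.

**Proposition 2** *There is a rule that selects an ST of each block, knowing only the block and its articulation vertices, so that the union is always optimal, if and only if $g(2)=g(3)=\cdots$.*

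*Proof* If the common value is $B$, the cost of a tree is $B$ times its number of leaves, minus $2B$. Articulation vertices are never leaves, so the objective separates over the blocks, as in [12].

Conversely, suppose that $g(i)>g(j)$ with $i,j\ge2$. Apply the rule to a triangle with three articulation vertices, and let the selected path be $u,v,w$. Attach $i-1$ pendant edges at $v$, $j-1$ at $u$, and one at $w$. Replacing $vw$ by $uw$ changes the cost by $g(j)-g(i)<0$. □

### 3.2 One tree per block

An infinite word over $\{0,1\}$ is *balanced* if the numbers of ones in any two segments of equal length differ by at most one. The balanced words that are not eventually periodic are the Sturmian words [13, 15]. For the MBV, the word $g(2)g(3)\cdots$ is $1000\cdots$, which is balanced.

**Theorem 2** *We have $\kappa(f)=1$ if and only if one of the following holds:*

1. *$g(2)=g(3)=\cdots$;*
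2. *$\Gamma=\lambda\mathbb Z$ for some $\lambda>0$, and $g(i)=a+\lambda x_i$ for all $i\ge2$, where $a\in\Gamma$ and $x_2x_3\cdots$ is a balanced binary word.*

*Proof* By Theorem 1, $\kappa(f)\ge2$ if and only if there is a certificate of size two with coefficients in $\Gamma$. This means that, for some $d>d'$ and some $e,e'$, an element of $\Gamma$ lies strictly between
$$f(d+e)-f(d'+e)\quad\text{and}\quad f(d+e')-f(d'+e').$$
These numbers are the sums of two segments of length $d-d'$ of the sequence $g(2),g(3),\dots$. Every pair of segments of equal length arises in this way, with $d'=1$.

If the sequence is constant, no such element exists. If it is not constant and $\Gamma$ is dense, segments of length one provide one. In the remaining case $\Gamma=\lambda\mathbb Z$ with $\lambda>0$. All segment sums lie in $\Gamma$, so no such element exists exactly when sums of equal length differ by at most $\lambda$. This is condition 2. □

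For these objectives, the right tree is found by averaging over the unknown degree at the articulation vertex. Root $\mathrm{BC}(G)$ at a block and put $L=|V(G)|$.

**Algorithm 1**

1. Set $\gamma(v)=0$ for all $v\in V(G)$.
2. Visit each non-root block $B$ after all the blocks below it. Let $c$ be its parent in $\mathrm{BC}(G)$. Find an ST $T_B$ of $B$ minimizing
$$\sum_{v\in V(B)\setminus\{c\}}f(\delta(v,T)+\gamma(v))+\frac1L\sum_{e=1}^{L}f(\delta(c,T)+e), \tag{2}$$
and add $\delta(c,T_B)$ to $\gamma(c)$.
3. In the root block, find an ST minimizing $\sum_v f(\delta(v,T)+\gamma(v))$.
4. Return the union of these trees.

**Example 1** For the MBV, the last term of (2) is $1-1/L$ if $c$ is a leaf of $T$, and $1$ otherwise. Thus $c$ pays a fractional charge for having degree at least two. This recovers the fractional tie-breaking coefficient of [12, Sect. 4.2].

**Proposition 3** *If $\rho(f)=1$, Algorithm 1 returns an optimal ST.*

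*Proof* We show that some optimal tree $T^*$ contains all the trees chosen so far. Let $B$ be the next block in Step 2, let $T'$ be the restriction of $T^*$ to $B$, and let $e\in\{1,\dots,L\}$ be the number of edges of $T^*$ at $c$ outside $B$. Denote the first sum in (2) by $q(T)\in\Gamma$.

Suppose that replacing $T'$ by $T_B$ increases the cost. Then $q(T)+f(\delta(c,T)+e)$ is strictly larger at $T_B$ than at $T'$. Since $T_B$ minimizes (2), the opposite strict inequality holds for some $e'$. This gives a certificate of size two with coefficients in $\Gamma$, a contradiction. So the replacement preserves optimality. Step 3 then completes the chosen trees optimally. □

### 3.3 Several trees per block

Let $B$ be a non-root block with parent $c$, and let $H_B$ be the union of $B$ and the blocks below it. We seek a family containing an $e$-optimal tree of $(H_B,c)$ for each $e\le L$.

Suppose that such families $\mathcal F_1,\dots,\mathcal F_t$ are known for the pieces hanging from a vertex $v\ne c$ of $B$. If $v$ has degree $x$ in the tree of $B$, the least total cost of $v$ and these pieces is
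$$\min_{T_i\in\mathcal F_i}\Big\{\sum_i p(T_i)+f\Big(x+\sum_i\delta(v,T_i)\Big)\Big\}.$$
This is computed by adding one piece at a time and keeping the best choice for each total degree. Consequently, for any function $h$, minimizing $p(T)+h(\delta(c,T))$ over the STs of $H_B$ is a single ST problem on $B$, with a table of degree costs at each vertex. We call it $S(B,h)$. The root block needs one problem of the same kind.

**Algorithm 2** (for a non-root block $B$)

1. Solve $S(B,h)$ with $h(d)=f(d+1)$, and let $\mathcal F$ consist of the solution.
2. While $|\mathcal F|<r(f)$, solve $S(B,h)$ with
$$h(d)=\min_{1\le e\le L}\Big\{f(d+e)-\min_{T'\in\mathcal F}F_e(T')\Big\}.$$
If the optimal value is negative, add the solution to $\mathcal F$. Otherwise leave the loop.
3. Delete trees from $\mathcal F$, one at a time, as long as this does not change $\min_{T\in\mathcal F}F_e(T)$ for any $e\le L$.

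**Proposition 4** *Algorithm 2 solves at most $r(f)$ subproblems. It returns at most $\rho(f)$ trees, which include an $e$-optimal tree for every $e\le L$.*

*Proof* Step 2 minimizes $F_e(T)-\min_{T'\in\mathcal F}F_e(T')$ jointly over $T$ and $e$. The value is negative exactly when $\mathcal F$ lacks an $e$-optimal tree for some $e\le L$.

It follows that the $j$th tree $T_j$ is $e_j$-optimal for some $e_j$ at which all earlier trees are strictly worse. For small $\varepsilon>0$, the numbers $d_j=\delta(c,T_j)$, $e_j$ and $\pi_j=p(T_j)+j\varepsilon$ satisfy (1). Hence no further tree could be added once $r(f)$ trees have been found. Proposition 1 bounds the size after Step 3. □

## 4 Graphs that attain the bound

We show that any finite list of degrees, with costs in $\Gamma$, describes the useful trees of some piece.

**Proposition 5** *Let $f\ne0$ be normalized, let $d_1,\dots,d_k,L$ be positive integers, and let $\pi_1,\dots,\pi_k\in\Gamma$. There are a piece $(H,c)$ with $H-c$ connected, STs $T_1,\dots,T_k$ of $H$, and a constant $K$ such that:*

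1. *$\delta(c,T_j)=d_j$ and $p(T_j)=K+\pi_j$ for every $j$;*
2. *for every ST $T$ of $H$ there is a $j$ with $F_e(T_j)\le F_e(T)$ for all $1\le e\le L$.*

We say that one solution *dominates* another if it costs no more for every $1\le e\le L$.

Fix $N\ge L+\sum_j d_j$ so large that $g(1),\dots,g(N)$ are not all equal and generate a group $\Gamma_N$ containing every $\pi_j$. Let $M$ be the largest of these marginal costs. Replace $f(d)$ by $f(d)-Md$ and $\pi_j$ by $\pi_j+Md_j$. This gives an equivalent statement, because all STs of $H$ have the same degree sum. The group $\Gamma_N$ is unchanged, because originally $g(1)=0$.

Until Proposition 5 is proved, we may therefore assume that
$$m\le g(i)\le0\quad(1\le i\le N),\qquad g(i_0)=m<0,\qquad g(i_1)=0$$
for suitable $m$ and $i_0,i_1\le N$.

### 4.1 From binary variables to graphs

A *system* consists of finitely many *terminals* and *variables*. Each terminal $v$ has an integer *base* $b(v)\ge1$. Each variable has two *sides*, each side is a set of *slots*, and each slot is attached to a terminal. An *assignment* selects one side of each variable and *fills* the slots on that side. A terminal with $t$ filled slots costs $f(b(v)+t)$, and the cost of the assignment is the sum over all terminals.

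We require that $b(v)$ plus the number of slots at $v$ be at most $N+1$. There may also be a *root* terminal $c$, which has base $1$, at most $N-L$ slots, and cost $f(1+t+e)$. Thus filling a slot always changes the cost by a number in $[m,0]$.

Two kinds of variable can be realized directly in a graph:

- A *chooser* $(u\mid x)$ has one slot on each side, at distinct terminals $u,x$.
- A *gate* $(u\mid x,y)$ has one slot on one side and two on the other, at distinct terminals $u,x,y$. The terminal $y$ is *private*: it is not the root and carries no slot of another gate.

A system is *elementary* if all its variables are choosers or gates.

**Lemma 1** *For every elementary system with root $c$ there is a piece $(H,c)$, with $H-c$ connected, such that the following holds. Each assignment determines an ST $T$ for which $F_e(T)$ is the cost of the assignment plus a fixed constant, and $\delta(c,T)$ is one plus the number of filled slots at $c$. Every ST of $H$ is dominated by one of these trees.*

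*Proof* A *light* vertex has two ordinary edges and $i_0-1$ pendant edges. Its ordinary edges are called *light edges*. A *heavy* vertex has two ordinary edges and $i_1-1$ pendant edges. Using the second ordinary edge costs $m$ at a light vertex and $0$ at a heavy vertex. Starting from the terminals, build $H$ as follows.

1. Take a new vertex $v'$ for each non-private terminal $v$. Arrange the vertices $v'$ in a path and add the edges $vv'$. Subdivide every edge of this tree by a light vertex. The subdivided tree is the *backbone*.
2. For each chooser $(u\mid x)$, add a heavy vertex adjacent to $u$ and $x$.
3. For each gate $(u\mid x,y)$, add the edge $xy$ and a path $y,s,h,u$, where $s$ is light and $h$ is heavy.
4. Attach $b(v)-1$ pendant edges to each terminal $v$.

All degrees are at most $N+1$, even if $L$ is added to the degree of $c$. The graph $H-c$ is connected, since $c$ is a leaf of the backbone, receives no edges in Step 4, and carries at most one slot of each variable.

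Given an assignment, take all pendant edges and all light edges. For each chooser, add the edge to the selected terminal. For each gate, add $hu$ or $xy$ according to the selected side. The result is an ST. Each terminal meets exactly one light edge, so its degree is its base plus its number of filled slots. The costs of all other vertices are constant, since $g(i_1)=0$.

Now let $T$ be any ST, and suppose that it misses a light edge. Adding this edge costs $m$ at its light end and at most $0$ at the other end. The cycle created contains a heavy vertex, because deleting the heavy vertices from $H$ leaves a forest. Delete an edge of the cycle that joins this heavy vertex to a terminal. This edge is not light, and its deletion increases the cost by at most $-m$. The new tree dominates $T$. By repetition, we may assume that $T$ contains all light edges.

Suppose next that $T$ contains both ordinary edges at the heavy vertex $h'$ of a chooser. Root $T$ at $c$, and let $y$ be the terminal that is a child of $h'$. Deleting $h'y$ separates $y$ from the backbone, so $y$ is the private terminal of a gate $(u\mid x,y)$. Since $x$ lies in the backbone, $T-h'y+xy$ is an ST. The costs at $h'$ and $y$ are unchanged, and the cost at $x$ does not increase. By repetition, we may assume that $T$ uses exactly one ordinary edge of every chooser.

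The path $y,s,h$ of each gate must now be joined to the backbone by exactly one of $xy$ and $hu$. Hence $T$ comes from an assignment. □

### 4.2 Variables with many slots

We next simulate an arbitrary variable by an elementary system. Replacing a variable by a well-connected set of copies is a familiar device, used for instance by Papadimitriou and Yannakakis [16]. The difficulty here is that the penalty for disagreement must come from $f$ itself, and it may be much smaller than the gain from disagreeing. We first construct a weak simulation and then strengthen it.

The *halves* of $\{1,\dots,2n\}$ are $W_1=\{1,\dots,n\}$ and its complement $W_2$. For an interval $I=[\alpha,\beta]$, a set $Z\subseteq\{1,\dots,2n\}$ and a half $W$, define
$$P_I(Z,W)=\beta|Z\setminus W|-\alpha|W\setminus Z|
=\frac{\alpha+\beta}{2}(|Z|-n)+\frac{\beta-\alpha}{2}|Z\triangle W|.$$
Put $P_I(Z)=\min_W P_I(Z,W)$. For every $I$, the minimum is attained by a half nearest to $Z$ in Hamming distance. With sums and negatives of intervals taken elementwise, it follows that
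$$P_I+P_J=P_{I+J},\qquad P_I(\overline Z)=P_{-I}(Z),\qquad P_J\le P_I\ \text{ if }J\subseteq I, \tag{3}$$
where $\overline Z$ is the complement of $Z$. A set function $\Psi$ has *type $I$* if, for some real constant $K$,
$$\Psi(W_1)=\Psi(W_2)=K\qquad\text{and}\qquad\Psi(Z)\ge K+P_I(Z)\ \text{ for all }Z.$$

We use two kinds of incomplete elementary system, both without a root.

- A *driver of order $n$* has $2n$ numbered slots, its *outputs*, that are not yet attached to terminals. Each variable has at most one output, and no output is the $y$-slot of a gate. Let $\Phi(Z)$ be the least cost of an assignment whose set of filled outputs is $Z$, or $+\infty$ if there is none. An interval $I$ is *drivable* if there are drivers of all orders with $\Phi$ of type $-I$.
- A *receiver of order $n$* has $2n$ distinct numbered terminals, its *ports*, each with one extra slot that does not yet belong to a variable. Let $\Psi(Z)$ be the least cost when exactly the extra slots in $Z$ are filled. The receiver is *clean* if no port carries a slot of a gate. An interval $I$ is *receivable* if there are clean receivers of all orders with $\Psi$ of type $I$.

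The purpose of drivers is the following. Let $\Phi$ have type $-I$, and let $\Lambda$ be a set function whose increments $\Lambda(Z\cup\{t\})-\Lambda(Z)$, for $t\notin Z$, lie in $I$. Then $\Lambda(W)-\Lambda(Z)\le P_{-I}(Z,W)$. Hence, for a half $W$ nearest to $Z$,
$$\Phi(W)+\Lambda(W)\le\Phi(Z)+\Lambda(Z). \tag{4}$$
The half $W$ does not depend on $\Lambda$. So the driver behaves as one variable whose sides are the two halves. Our goal is to obtain such drivers for $I=[m,0]$.

We need one small component. For $i<N$, a *link of level $i$* consists of two terminals of base $i$, a chooser between them, and one further slot at each terminal. Let $\mu\le\nu$ be the numbers $g(i),g(i+1)$ in increasing order. When none, one or both of the further slots are filled, the least cost of the link is $f(i)+f(i+1)$ plus $0$, $\mu$ or $\mu+\nu$, respectively. Up to a constant, this cost is
$$\ell(0)=-\mu,\qquad \ell(1)=0,\qquad \ell(2)=\nu. \tag{5}$$
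We call $[\mu,\nu]$ the *range* of the link.

**Lemma 2**

(a) *Subintervals of drivable intervals are drivable. The interval $[g(i),g(i)]$ is receivable for every $i\le N$.*

(b) *A receiver of type $I$, clean or not, yields a driver of the same order and of type $-I$ whose outputs belong to choosers.*

(c) *If $I$ and $J$ are receivable, then $I+J$ and $I-J$ are drivable.*

(d) *Let $[\mu,\nu]$ be the range of a link and let $\mu\le\alpha\le\nu$. If $[\alpha,\nu]$ is drivable, it is receivable.*

(e) *Let $I$ be the convex hull of $g(i),\dots,g(j)$, where $1\le i\le j\le N$. If $I$ is drivable, it is receivable.*

*Proof* (a) The first claim follows from (3). For the second, take $2n$ ports of base $i$ and no variables.

(b) Make each extra slot one side of a new chooser whose other side is an output. Then $\Phi(Z)=\Psi(\overline Z)$, and (3) applies.

(c) Take disjoint clean receivers with cost functions $\Psi_I$ and $\Psi_J$. For each position $t$, add a gate whose $y$-slot is the $t$th extra slot of the second receiver. Cleanliness makes that terminal private. Let the $x$-slot be the $t$th extra slot of the first receiver, and let the $u$-slot be the output. Then $\Phi(Z)=\Psi_I(\overline Z)+\Psi_J(\overline Z)$, which has type $-(I+J)$ by (3). Exchanging the roles of the $x$-slot and the $u$-slot gives $\Phi(Z)=\Psi_I(\overline Z)+\Psi_J(Z)$, which has type $-(I-J)$.

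(d) Put $I=[\alpha,\nu]$, and take a driver of type $-I$ with constant $K$. Attach each output to one terminal of a new link, and use the other terminal as a port. This receiver is clean. Write $y_t,z_t$ for the indicators of $Y,Z$. Up to a constant,
$$\Psi(Z)=\min_Y\Big\{\Phi(Y)+\sum_t\ell(y_t+z_t)\Big\}
\ge K+\min_W\min_Y\Big\{P_{-I}(Y,W)+\sum_t\ell(y_t+z_t)\Big\}.$$
For fixed $W$, the inner minimum separates by positions. By (5),
$$\min_{y\in\{0,1\}}\{\nu(1-y)+\ell(y+z)\}=\nu z,\qquad
\min_{y\in\{0,1\}}\{-\alpha y+\ell(y+z)\}=-\alpha(1-z).$$
The first formula applies to positions in $W$ and the second to the others. Their total is $P_I(Z,\overline W)$, so $\Psi(Z)\ge K+P_I(Z)$. If $Z$ is a half, the choice $Y=\overline Z$ gives $\Psi(Z)=K$.

(e) Write $I=[\alpha,\beta]$. By (a), we may assume $\alpha<\beta$. Choose $i\le s<s'\le j$ with $\{g(s),g(s')\}=\{\alpha,\beta\}$. Take a driver of type $-I$ and order $n(s'-s)$, together with $2n$ ports of base $s$. Attach $s'-s$ outputs to each port, matching each half of the outputs with the corresponding half of the ports.

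All marginal costs at the ports lie in $I$. By (4), for every $Z$ some optimal assignment fills exactly one half of the outputs. The extra slots then have marginal cost $g(s')$ on one half of the ports and $g(s)$ on the other. Thus, for a constant $K'$,
$$\Psi(Z)=K'+\min_W\{\alpha|Z\cap W|+\beta|Z\setminus W|\}=K'+\alpha n+P_I(Z).$$
This gives receivers of type $I$ and of all orders. To make them clean, turn them into drivers by (b) and repeat the construction with those drivers. □

Since $g(1),\dots,g(N)$ are not all equal and have maximum $0$, some link has range $[-\eta,0]$ with $\eta>0$. By (5), it costs $\eta$ when neither further slot is filled, and $0$ otherwise. We call it a *basic link*. Basic links provide the weak simulation.

**Lemma 3** *The interval $[-2\eta/3,0]$ is drivable.*

*Proof* Take gates $A_{ij},B_{ij}$ for $1\le i,j\le n$. Row $i$ is the sequence
$$A_{i1},B_{i1},A_{i2},B_{i2},\dots,A_{in},B_{in}.$$
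Join consecutive gates of a row by a basic link, using one slot from the double side of each gate. These are the *row links*. Join $A_{ij}$ to $B_{ji}$ by a basic link, using their single sides. These are the *cross links*. The remaining slots are the outputs: those of the gates $A_{i1}$ form $W_1$, and those of the gates $B_{in}$ form $W_2$. Every terminal carries only one gate slot, so any attached slot of a double side can serve as the $y$-slot.

Consider an assignment in which the choosers of the links are set optimally, and let $Z$ be its set of filled outputs. Call a gate *on* if its double side is selected, and let $\tau$ be the number of gates that are on. Let $R_t$ and $C_t$ count the row links and cross links with $t$ filled gate slots. Up to a constant, the cost is $\eta(R_0+C_0)$. Counting filled slots gives
$$2\tau-|Z|=n(2n-1)+R_2-R_0,\qquad 2n^2-\tau=n^2+C_2-C_0.$$
Eliminating $\tau$, we obtain
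$$3(R_0+C_0)=(|Z|-n)+(2R_0+R_2+C_0+2C_2). \tag{6}$$

Let $X$ consist of the $A$-gates that are on and the $B$-gates that are off. Each link joins an $A$-gate to a $B$-gate. Hence $D=R_0+R_2+C_0+C_2$ is the number of links with exactly one gate in $X$. Moreover, the gates in $X$ have $|Z\triangle W_2|$ outputs in total, and the other gates have $|Z\triangle W_1|$.

Suppose that $n_1$ rows lie inside $X$ and $n_0$ rows are disjoint from $X$, with $n_1\le n_0$. There are $2n_0n_1\ge2n_1$ cross links between these two groups, and the rows inside $X$ have $2n_1$ outputs. Each row in neither group has at least as many row links leaving $X$ as it has end gates in $X$. Therefore $D\ge|Z\triangle W_2|$. If $n_0\le n_1$, the symmetric argument gives $D\ge|Z\triangle W_1|$.

By (6), the cost is at least
$$\frac\eta3(|Z|-n)+\frac\eta3\min_W|Z\triangle W|=P_{[0,2\eta/3]}(Z).$$
When $X$ contains all gates or none, the cost is $0$ and $Z$ is $W_1$ or $W_2$, respectively. So $\Phi$ has type $[0,2\eta/3]$. □

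**Lemma 4** *The interval $[m,0]$ is receivable.*

*Proof* The interval $J=[-2\eta/3,0]$ is receivable by Lemmas 3 and 2(d).

We first show that the range $[\mu,\nu]$ of any link is receivable. The interval $[\nu,\nu]$ is receivable by Lemma 2(a). Suppose that $[\alpha,\nu]$ is receivable, with $\alpha\ge\mu$. Adding $J$ and applying parts (c), (a) and (d) shows that $[\max\{\mu,\alpha-2\eta/3\},\nu]$ is receivable. Finitely many steps reach $[\mu,\nu]$.

Now grow an interval of indices from $\{i_1\}$ to $\{1,\dots,N\}$, one index at a time. We claim that the convex hull $[\alpha,0]$ of its marginal costs remains receivable. This holds at the start, by (a). Let $i$ be a new index, adjacent to an old index $i'$. Only the case $g(i)<\alpha$ needs proof. Then $[g(i),g(i')]$ is the range of a link, so by (c) the interval
$$[g(i),g(i')]-[\alpha,0]=[g(i),\,g(i')-\alpha]$$
is drivable. It contains the new convex hull $[g(i),0]$, which is therefore receivable by (a) and (e). □

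### 4.3 The lower bound

*Proof of Proposition 5* We first build a system that need not be elementary. It has a root $c$ and variables $s_1,\dots,s_k\in\{0,1\}$, whose sides are numbered $0$ and $1$. We equip the variables with slots as follows.

- Side $1$ of $s_j$ has $d_j-1$ slots at $c$.
- Let $Q$ be a large integer. For each pair $i<j$, add $2Q$ basic links, each using one slot from side $0$ of $s_i$ and one from side $0$ of $s_j$. Together they contribute $2Q\eta s_is_j$ plus a constant.
- A new terminal of base $i$ with one slot contributes $g(i)s_j$ or $-g(i)s_j$ plus a constant, according to the side of $s_j$ that contains the slot. Since $\pi_j-Q\eta\in\Gamma_N$, we can add finitely many such terminals so that they contribute $(\pi_j-Q\eta)s_j$ plus a constant.
- A new terminal of base $i_1$ with one slot has constant cost. Add such terminals until the two sides of each $s_j$ have the same positive size.

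With the choosers of the links set optimally, the cost is a constant plus
$$\sum_j\pi_js_j+Q\eta\Big(\sum_js_j-1\Big)^2+f\Big(1+\sum_j(d_j-1)s_j+e\Big).$$
For $Q$ large enough, every assignment is dominated by one in which exactly one variable $s_j$ equals $1$ and the links are set optimally. That assignment fills $d_j-1$ slots at $c$ and costs $\pi_j+f(d_j+e)$ plus the constant.

By Lemmas 4 and 2(b), there are drivers of type $-[m,0]$ and of all orders whose outputs belong to choosers. Replace each $s_j$ by such a driver, with the two halves of the outputs in place of the two sides. The resulting system is elementary.

Fix an assignment of this system and consider one driver. For every $e\le L$, the cost outside the driver is a function of its filled outputs with increments in $[m,0]$. By (4), we obtain a dominating assignment by moving these outputs to a nearest half and setting the driver optimally for that half. The two halves have the same internal cost. After doing this for each driver, we have an assignment of the first system, with its cost shifted by a fixed constant. Lemma 1 now gives the required piece. □

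*Proof of Theorem 1* By Proposition 1, it remains to show that a certificate of size $k\ge2$ with coefficients in $\Gamma$ forces $\kappa(f)\ge k$. Such a certificate implies $f\ne0$, so we may apply Proposition 5 with $L=\max_i e_i$.

By (1), among $T_1,\dots,T_k$ only $T_i$ is $e_i$-optimal. Suppose that some ST is both $e_i$-optimal and $e_j$-optimal. Then so is a tree $T_l$ that dominates it, and hence $i=l=j$. By Remark 1, every sufficient family has at least $k$ members. □

**Remark 2** The trees retained for $e_1,\dots,e_k$ have pairwise different degrees at $c$. Indeed, two of them with the same degree would have the same value of $p$, and so would be optimal for the same values of $e$. Since $H-c$ is connected, $c$ lies in a single block of $H$. Thus $k$ different trees of that one block are needed.

## 5 Particular objectives

The first family contains the three problems of [12].

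**Proposition 6** *Let the objective be $A$ times the number of branches plus $B$ times the number of leaves, where $A,B\in\mathbb R$. Then $\kappa=1$ if $A=0$ or $B/A\in\mathbb Z$, and $\kappa=2$ otherwise.*

*Proof* The normalized cost is $f(d)=A+B(d-2)$ for $d\ge3$. Thus $g(2)=A+B$, $g(i)=B$ for $i\ge3$, and $\Gamma=A\mathbb Z+B\mathbb Z$. The words $1000\cdots$ and $0111\cdots$ are balanced. By Theorem 2, $\kappa=1$ exactly when $A=0$ or $\Gamma=A\mathbb Z$.

If $d=d'$ or $d,d'\ge2$, the difference $f(d+e)-f(d'+e)$ does not depend on $e$. Two such degrees cannot occur together in a certificate. Hence $\kappa\le r(f)\le2$. □

The MDS is the case $A=2$, $B=1$, so retaining a second tree, as is done in [12], cannot be avoided in general. If each branch pays its degree minus one instead, then $A=B=1$ and Algorithm 1 applies.

The next examples show that $\kappa$ takes every value in $\{1,2,\dots,\infty\}$.

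**Proposition 7** *Let $t\ge2$ be an integer and let $\theta\in\mathbb R$.*

(a) *For the number of vertices of degree greater than $t$, $\kappa=1$.*

(b) *If $f(1)=0$ and $f(d)=\lceil\theta(d-2)\rceil$ for $d\ge2$, then $\kappa=1$.*

(c) *For the total degree excess, $f(d)=\max\{0,d-t\}$, we have $\kappa=\lfloor t/2\rfloor$.*

(d) *For the sum of the squared degrees, $\kappa=\infty$.*

*Proof* (a) Here $\Gamma=\mathbb Z$, and the marginal costs form a binary word with a single one. This word is balanced.

(b) Here $\Gamma\subseteq\mathbb Z$, and every segment of length $l$ of $g(2),g(3),\dots$ has sum $\lfloor\theta l\rfloor$ or $\lceil\theta l\rceil$. No element of $\Gamma$ lies strictly between these numbers, so the proof of Theorem 2 gives $\kappa=1$.

(c) Here $\Gamma=\mathbb Z$. The numbers $d_j=2j-1$, $e_j=t-d_j$ and $\pi_j=-j$, for $1\le j\le\lfloor t/2\rfloor$, satisfy (1).

Conversely, let $d'<d$ be two degrees in a certificate of size $k$ with integer coefficients. Then
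$$f(d+e)-f(d'+e)=(d-d')-\big(\min\{d,t-e\}-\min\{d',t-e\}\big)$$
must take two values that differ by at least two. The last bracket is nonnegative and is largest at $e=1$. Hence the $k$ numbers $\min\{d_j,t-1\}$ lie in $\{1,\dots,t-1\}$ and differ pairwise by at least two. This gives $k\le t/2$.

(d) The normalized cost $f(d)=(d-1)(d-2)$ is strictly convex. For any $k$, put $a=g(2k+2)$, $d_j=2j$, $e_j=2k+2-2j$ and $\pi_j=-ad_j$. Among even integers $x$, the function $f(x)-ax$ has its unique minimum at $2k+2$. So (1) holds. □

For an integer $q\ge2$ and $\theta=1/(q-1)$, the cost in (b) is the number of one-to-$q$ splitters needed to send one incoming signal along $d-1$ outgoing edges. This version of the optical network problem with bounded splitters can therefore be solved with one subproblem per block.

## 6 Conclusions

For every degree cost $f$, the number of trees that must be retained at an articulation vertex, in the worst case and without knowledge of the rest of the graph, is $\rho(f)$. It depends on the arithmetic of the costs as well as on their shape. The MBV and the MDS both have $r(f)=2$, but for the MBV no attainable cost difference lies strictly between the two thresholds at which the preferred tree changes.

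The lower bound concerns retained trees and does not bound running time. The graphs that attain it can be large, so typical instances may need fewer trees. Our algorithms use at most $\rho(f)$ subproblems per block when $\rho(f)=1$ or $\rho(f)=r(f)$. This covers all the objectives of Proposition 6 and all those with dense $\Gamma$. We do not know whether $\rho(f)$ subproblems always suffice in the remaining cases.

## References

1. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. **243**, 86–111 (2015)
2. Bojikian, N., Firbas, A., Ganian, R., Hoang, H.P., Szilágyi, K.: Fine-grained complexity of computing degree-constrained spanning trees. arXiv:2503.15226 (2025)
3. Bojikian, N., Firbas, A., Ganian, R., Hoang, H.P., Szilágyi, K.: Not all degree constraints are created equal when computing spanning trees. arXiv:2608.25530 (2026)
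4. Cerrone, C., Cerulli, R., Raiconi, A.: Relations, models and a memetic approach for three degree-dependent spanning tree problems. Eur. J. Oper. Res. **232**, 442–453 (2014)
5. Cerulli, R., Gentili, M., Iossa, A.: Bounded-degree spanning tree problems: models and new algorithms. Comput. Optim. Appl. **42**, 353–370 (2009)
6. Develin, M., Santos, F., Sturmfels, B.: On the rank of a tropical matrix. arXiv:math/0312114 (2003)
7. Dong, Y., Broersma, H., Bai, Y., Zhang, S.: The complexity of spanning tree problems involving graphical indices. Discrete Appl. Math. (2024)
8. Gargano, L., Hell, P., Stacho, L., Vaccaro, U.: Spanning trees with bounded number of branch vertices. In: Lecture Notes in Computer Science 2380, pp. 355–365. Springer, Berlin (2002)
9. Jensen, D., Payne, S.: Tropical linear series and tropical independence. arXiv:2209.15478 (2022)
10. Kluk, K., Nederlof, J.: Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121 (2025)
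11. Labai, N., Makowsky, J.A.: Finiteness conditions for graph algebras over tropical semirings. arXiv:1405.2547 (2014)
12. Landete, M., Marín, A., Sainz-Pardo, J.L.: Decomposition methods based on articulation vertices for degree-dependent spanning tree problems. Comput. Optim. Appl. (2017). doi:10.1007/s10589-017-9924-7
13. Lothaire, M.: Algebraic Combinatorics on Words, Chap. 2. Cambridge University Press, Cambridge (2002)
14. Melo, R.A., Samer, P., Urrutia, S.A.: An effective decomposition approach and heuristics to generate spanning trees with a small number of branch vertices. Comput. Optim. Appl. **65**, 821–844 (2016)
15. Morse, M., Hedlund, G.A.: Symbolic dynamics II. Sturmian trajectories. Am. J. Math. **62**, 1–42 (1940)
16. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**, 425–440 (1991)
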